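# Asynchronous Simulation of Threshold Logic Networks with 2n + o(n) Units and No Clock

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that any network of $n$ threshold logic units without self-connections, updated in a fixed cyclic order, can be simulated by a network of $2n+O(\sqrt n)$ units whose update order is arbitrary. The simulating network is symmetric if the original is, and it needs no bound on the length of the computation. If the original makes its last change at step $T$, the simulator stops by itself after $O(n+T)$ state changes. This improves Orponen's bound of $6n+8\log_2(nt)+10$ units for computations with $t$ changes, and answers his question whether an asynchronous simulation can preserve convergence. At the cost of a logarithmic factor in time, the size drops to $2n+O(\log n)$. We also prove that, for large $n$ and sufficiently large weights, any scheme whose weights are affine functions of the original ones needs more than $2n-\log_2 n-6$ units.

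## 1 Introduction

A threshold logic network is much easier to program when its units are known to update in a prescribed order. It is natural to ask what it costs to give up this knowledge. The question is hardest for symmetric networks. Under sequential updates and without self-connections, their state changes use up a bounded supply of energy [4], so a mechanism that keeps the units in order cannot simply run in a loop.

Orponen [10] showed that the cost is at most linear. Given a symmetric network of $n$ units with no self-connections and a cyclic update order, and given a bound $t$ on the number of state changes, he constructs an asynchronous symmetric network of $6n+8\log_2 t+8\log_2 n+10$ units that performs the same computation in at most $38(n-1)t$ changes. For asymmetric networks he uses $4n$ units. The symmetric simulation is driven by a binary counter due to Haken. Since $t$ can be exponential, this clock may itself have linear size. Both simulations also keep running after the simulated network has converged, unless that network supplies a termination signal. Whether this can be avoided is left open in [10].

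We know of no later improvement of these bounds. Šíma, Orponen and Antti-Poika [13] simulate convergent asymmetric networks by symmetric ones with linear overhead, but their simulator is updated in parallel. Nehaniv [9] removes synchrony from general automata networks by enlarging the state sets of the automata. In the theory of local search, the reductions of Krentel [7] and of Schäffer and Yannakakis [11] have polynomial overhead. More recent work constructs particular sparse instances in which all improving sequences are long [6, 8], or simulates ordered ascents by steepest ascents [5].

In this paper we give one construction for both symmetric and asymmetric networks without self-connections (Theorem 1). It has $2n+O(\sqrt n)$ units, however long the computation is. It introduces no self-connections, and its weights are polynomial in $n$ and the original integer weights. It converges exactly when the original network does, after $O(n+T)$ changes, where $T\le nt$ is the step at which the original makes its last change. (The constant in this time bound is not optimized, and is larger than that of [10].) A variant has $2n+O(\log n)$ units and is slower by a factor $O(\log n)$.

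The weights in our construction, like those in [10], are affine functions of the original weights. Among such schemes the leading term $2n$ is optimal when large weights are allowed (Theorem 2). Without the affine restriction, more than $1.23n$ units are still needed for large $n$ and unbounded weights, provided that $n$ of the units must reproduce the original changes exactly (Theorem 3).

The construction replaces the clock by the energy of the simulated network, each change of which pays for a further round of updates. The general idea of letting the objective function pay for the control comes from the local search reductions [7, 11]. Guiding a computation by high barriers and a gentle slope is the principle of Bennett's Brownian computers [1]. From [10] we take the notion of a self-sequencing network and the use of two units to await the two outcomes of an update. What is new is a way of doing all this with only two units per site. It rests on two locks, each of which holds the simulated state while the other is being adjusted.

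Background on threshold networks and their computational power can be found in [3, 12].

## 2 Preliminaries

A *network* consists of units $v$ with states $z_v\in\{0,1\}$, weights $w_{vu}$ and thresholds $\theta_v$. Weights and thresholds are integers unless stated otherwise. An update of $v$ sets $z_v$ to 1 if its *field* $\sum_u w_{vu}z_u-\theta_v$ is nonnegative, and to 0 otherwise. The network is *symmetric* if $w_{uv}=w_{vu}$ for all $u,v$. It has *no self-connections* if $w_{vv}=0$ for all $v$.

A unit is *enabled* if an update would change, or *flip*, its state. A configuration with no enabled unit is *stable*. A *run* is a sequence of flips of enabled units, and it is *maximal* if it is infinite or ends in a stable configuration.

A network is *self-sequencing* from a given configuration if at most one unit is enabled in every configuration reachable from it. In that case all schedules that update each unit infinitely often produce the same sequence of flips. This holds even if they update arbitrary sets of units simultaneously.

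The *gain* of $v$ is $1-2z_v$ times its field. A unit of positive gain is enabled, and a unit of negative gain is not. In the absence of self-connections, flipping a unit negates its gain.

We specify weights by *adding a quadratic polynomial* $H$ to a network. After reduction by $z_v^2=z_v$, a monomial $\alpha z_uz_v$ adds $\alpha$ to both $w_{uv}$ and $w_{vu}$, and a monomial $\alpha z_v$ subtracts $\alpha$ from $\theta_v$. The gain of each unit then increases by the change that its flip would cause in $H$. This operation preserves symmetry and creates no self-connections.

## 3 Programmed Nets

We first show how to build a sequential program into a network using symmetric connections only. The main requirement is that every loop of the program yields energy.

### Programs

Consider a *base network* without self-connections, whose units are divided into *data units* and *registers*. Every connection incident to a register is assumed to be symmetric.

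A *program* is a finite directed graph in which no edge joins a node to itself, labelled as follows.

- Each node $q$ is either *idle* or carries an assignment $b_q:=\alpha_q$, where $b_q$ is a register and $\alpha_q\in\{0,1\}$.
- Each node has an integer *yield* $\gamma_q$, which is 0 for idle nodes.
- Each edge $e$ carries a *guard* $\psi_e\ge1$, where $\psi_e$ is an integer affine function of the states of the base network.

An *execution* begins at a designated idle node, in a configuration where all data units have negative gain. On each visit to a node, its assignment is carried out and an enabled data unit, if there is one, flips. Control then leaves along an edge whose guard holds, or halts if there is no such edge. Registers change only through assignments.

The execution is *orderly* if every visit satisfies three conditions.

**(A)** The assignment, if any, changes $b_q$, and the gain of $b_q$ just before it is $\gamma_q$. This gain may be negative.

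**(B)** After the assignment, either all data units have negative gain, or one has positive gain and all others have negative gain. In the second case no outgoing guard holds before that unit flips, and all data units have negative gain after it flips.

**(C)** At the end of the visit at most one outgoing guard holds.

We shall need the following consequence:

$$\text{from the assignment to the end of the visit, the gain of } b_q \text{ is at most } -\gamma_q. \tag{1}$$

Indeed, this gain equals $-\gamma_q$ just after the assignment. If a data unit then flips, the assignment must have raised its gain. As the connection between the two units is symmetric, that flip lowers the gain of undoing the assignment.

### Building the program into the network

Assume that every directed cycle of the program has positive total yield. We add a twin $\hat b$ for each register $b$, a *token unit* $c_q$ for each node, and a token unit $c_e$ for each edge. Initially each twin agrees with its register, and the only token unit that is on is that of the starting node.

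For a node $q$ with an assignment, let $y_q$ and $\hat y_q$ be the indicators of $b_q\ne\alpha_q$ and $\hat b_q\ne\alpha_q$. Both are affine functions. For each edge $e$ leaving $q$, replace $\psi_e$ by $\psi_e-(\max|\psi_e|)\,y_q$. This does not affect executions, and it makes the guard false whenever $y_q=1$.

Let $B\ge1$ bound all the resulting $|\psi_e|$, let $\nu$ be the number of nodes, and put $S=(4B+4)\nu$. Give the edge $(q,r)$ the length $S\gamma_r-2B-4$. Every simple cycle has length at least $S-(2B+4)\nu\ge0$. Hence the least length $\pi_q$ of a possibly empty walk from $q$ exists, and for every edge $(q,r)$,

$$\pi_r-\pi_q+S\gamma_r-2B-3\ge1. \tag{2}$$

Let $G$ bound the absolute values of all gains in the base network, and put $L=SG+4B+3$. For nodes with an assignment, define

$$U_q=L(y_q-\hat y_q)-\hat y_q+(S\gamma_q-1)y_q,\qquad V_q=2(1-\hat y_q).$$

For idle nodes put $U_q=V_q=0$. Now multiply all weights and thresholds of the base network by $S$, and add the polynomial

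$$
\begin{aligned}
&-J\Big[\Big(\sum_q c_q+\sum_e c_e-1\Big)^2-\sum_{e=(q,r)}c_e(c_q+c_r)\Big]-L\sum_b(b-\hat b)^2\\
&+\sum_q c_q(\pi_q-1+U_q)+\sum_{e=(q,r)}c_e\big(2\psi_e-1+\pi_q(1-c_q-c_r)-2Bc_r-V_r\big).
\end{aligned}
$$

Here $J$ exceeds the absolute value of every gain in the network without the $J$-term.

The square bracket vanishes when the token units that are on form a singleton or an incident node–edge pair. It is at least 1 for the empty set, for all other pairs, and for all triples. So among token flips we need consider only those between singletons and incident pairs.

Similarly, if a register agrees with its twin, both have gain at most $-L+SG+4B+2<0$, unless the register is $b_q$ for a node with $c_q=1$. We follow an orderly execution and check all the remaining units.

*Only $c_q$ is on.* The data units have $S$ times their base gains. The token of an incoming edge $e$ has gain $2\psi_e-1-2B-V_q<0$. The token of an outgoing edge $e=(q,r)$ has gain $2\psi_e-1-V_r$, which is negative while the guard is false.

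If $q$ has an assignment, the stage begins with $y_q=\hat y_q=1$. By (A) and (1), the gains are as follows.

| $(y_q,\hat y_q)$ | gain of $b_q$ | gain of $\hat b_q$ |
|---|---|---|
| $(1,1)$ | $1-2L$ | $1$ |
| $(1,0)$ | $1$ | $-1$ |
| $(0,0)$ | at most $-1$ | $-2L-1$ |

Thus $\hat b_q$ flips, then $b_q$, and then the data unit of (B), if there is one. Until this is complete, all outgoing guards are false. If they remain false, the network is stable. Otherwise exactly one guard holds, say that of $e=(q,r)$. Condition (A) for the next visit gives $V_r=0$, so $c_e$ has positive gain and turns on.

In the next three stages every data unit has gain at most $-S+4B<0$.

*The units $c_q$ and $c_e$ are on.* The unit $c_e$ has just flipped, so its gain is negative. Flipping $b_q$ would make the guard false and so decrease $\psi_e$; its gain therefore remains negative. The gain of $\hat b_q$ is at most $1-2L$. Since $U_q=0$, the gain of $c_q$ is 1, and it turns off.

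*Only $c_e$ is on.* The gain of $c_q$ is $-1$. The gain of $c_r$ is $\pi_r-1+U_r-\pi_q-2B$. Here $U_r\ge S\gamma_r-2$, so this gain is positive by (2), and $c_r$ turns on.

*The units $c_e$ and $c_r$ are on.* The unit $c_r$ has just flipped. The gain of $b_r$ is at most $1-2L+4B<0$, and the term $V_r$ reduces the gain of $\hat b_r$ to $-1$. The gain of $c_e$ is $1+2B-2\psi_e>0$. It turns off, and we are in the first stage for the node $r$.

We have proved the following.

**Lemma 1** *Suppose that every directed cycle of a program has positive total yield. Then the base network can be scaled, and extended by one unit for each register, node and edge, so that the following holds for every orderly execution. From the corresponding initial configuration, the extended network is self-sequencing and its base units change as in the execution. It makes at most seven flips per visit, and it becomes stable when the execution halts. All added connections are symmetric, and none is a self-connection.*

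The scale factor and the added polynomial depend only on the program and on $G$. Their sizes are polynomial in $G$, $B$, the yields and the size of the program.

## 4 Symmetric and Asymmetric Nets

Let $N$ have units $x_1,\dots,x_n$, updated cyclically in this order, and no self-connections. Let $w\ge1$ bound the absolute values of its weights and thresholds. We adjoin two isolated dummy units $x_0$ and $x_{n+1}$, with threshold 1 and state 0. For $0\le j\le n+1$ put

$$\sigma_j=2x_j-1,\qquad \varphi_j=2\Big(\sum_i w_{ji}x_i-\theta_j\Big)+1,\qquad W=2nw+1.$$

Then $1\le|\varphi_j|\le W$, and an update in $N$ changes $x_j$ exactly when $\sigma_j\varphi_j<0$.

Fix an integer $d$ with $1\le d\le\lceil\log_2(n+2)\rceil$, and let $k=\lceil(n+2)^{1/d}\rceil\ge2$. Each index $j$ has $d$ digits $j_0,\dots,j_{d-1}$ in base $k$.

### The base network

The data units are the $x_j$ and one *witness* $u_j$ for each of them. Put $\delta_j=x_j-u_j$. Pair $j$ is *matched* if $\delta_j=0$. Otherwise $\delta_j=\sigma_j$.

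The idea is as follows. The unit $x_j$ feels $\varphi_j$ strongly, so a real change releases much energy. The witness feels $\varphi_j$ weakly, so it can cheaply report that no change is due. One lock ties each $x_j$ to its witness. A second lock ties $\sum_j x_j$ to a counter, and it holds $x$ while witnesses are being moved.

To open the first lock at a site, the program must know the state of that site. Each witness therefore also helps to read the next site. With $\sigma_{n+2}=-1$, put

$$\ell_j=\varphi_j+2W\sigma_{j+1},\qquad\text{so that}\qquad W\le\sigma_{j+1}\ell_j\le3W. \tag{3}$$

The registers are of four kinds. Below, $0\le l<d$, $0\le v<k$, $\varepsilon\in\{0,1\}$ and $s,s'\in\{+1,-1\}$.

*Counters.* Registers $I_{l,v}$ and $Y_{l,v}$ represent the numbers $I=\sum vk^lI_{l,v}$ and $Y=\sum vk^lY_{l,v}$. Each counter has one register on for each $l$, except that a digit being altered briefly has none. The counter $I$ points to a site, and $Y$ records the number of ones in $x$. Put $D=\sum_jx_j-Y$. We always have $|D|\le k^d$.

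*Flag.* A register $f$ records whether a change has occurred in the current round.

*Addresses.* The registers $A^s_{\varepsilon,l,v}$ form *bank* $\varepsilon$, which serves the sites of parity $\varepsilon$. For such a site $j$, put

$$a_j=\sum_l\big(A^{+1}_{\varepsilon,l,j_l}-A^{-1}_{\varepsilon,l,j_l}\big)\in[-d,d].$$

*Switches.* Let $\Delta_\varepsilon$ be the sum of the $\delta_j$ over the sites of parity $\varepsilon$. Each switch is a register with an associated linear form.

| switch | form |
|---|---|
| $\mathit{read}_{\varepsilon,s}$ | $s(4W\Delta_\varepsilon+8W\Delta_{1-\varepsilon})$ |
| $\mathit{lift}_{\varepsilon,s}$ | $8Ws\Delta_\varepsilon$ |
| $\mathit{test}_{\varepsilon,s,s'}$ | $(2Ws'-4Ws)\Delta_\varepsilon-(C-Q)sD$ |

The constants are

$$Q=11W(n+1),\qquad K=Q+18W,\qquad C=(K+18)W,\qquad M=(2k^d+3)C.$$

To obtain the base network, give each $x_j$ the field $K\varphi_j$ and all other units the field 0. Then add the polynomial

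$$\sum_j\Big(u_j\ell_j-(dM+4W)\delta_j^2+Ma_j\delta_j\Big)-CD^2+11WI-Qf+\sum(\text{switch})\cdot(\text{its form}).$$

This network has no self-connections. Its only possibly asymmetric weights come from the fields $K\varphi_j$, so it is symmetric if $N$ is.

Let $\beta_j$ be the coefficient of $\delta_j$ contributed by the $\Delta$-terms of the switches that are on. The program will have at most one switch on at a time, except that $\mathit{lift}_{\varepsilon,s}$ and $\mathit{test}_{\varepsilon,s,s'}$ may be on together. Hence $|\beta_j|\le8W$.

If pair $j$ is matched, the gain of $u_j$ is

$$g_j=-M(d-\sigma_ja_j)-4W+\sigma_j(\beta_j-\ell_j), \tag{4}$$

and otherwise it is $-g_j$. The gain of $x_j$ is

$$\Gamma_j-K\sigma_j\varphi_j+\rho_j+\begin{cases}-M(d+\sigma_ja_j)&\text{if pair $j$ is matched,}\\ \phantom{-}M(d-\sigma_ja_j)&\text{otherwise.}\end{cases} \tag{5}$$

Here $\Gamma_j$ is the change in the terms containing $D$, so $|\Gamma_j|\le(2k^d+2)C$. The remainder $\rho_j$ consists of $\pm4W-\sigma_j\beta_j$ and the change in $\sum_i u_i\ell_i$, which is at most $2nw+4W\le5W$ in absolute value. Thus $|\rho_j|\le17W$ and $|K\sigma_j\varphi_j-\rho_j|<C$.

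Three facts follow from (3)–(5).

**(F1)** In a matched pair, $u_j$ has negative gain unless $a_j=\sigma_jd$, and $x_j$ has negative gain unless $a_j=-\sigma_jd$. Indeed, outside these cases the $M$-term is at most $-M$ and outweighs the rest.

**(F2)** Suppose that $D=0$ and no test switch is on. If pair $j$ is matched or $a_j=\sigma_jd$, then $x_j$ has negative gain. Indeed, the $M$-term is at most 0 and $\Gamma_j=-C$.

**(F3)** In a matched pair with $\beta_j=0$, the gain of $u_j$ is at most $-W$.

### The program

We use four subroutines. Each is an acyclic graph with $O(dk)$ nodes and edges, and each call visits $O(d)$ nodes.

*Load bank $\varepsilon$ with sign $s$.* For each $l$ in turn, branch from an idle node on the $v$ with $I_{l,v}=1$, and set $A^s_{\varepsilon,l,v}:=1$. If the bank was empty and $I=j$ has parity $\varepsilon$, this gives $a_j=sd$. All other sites $j'$ of that parity have $|a_{j'}|<d$.

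*Clear bank $\varepsilon$.* For each $l$ in turn, branch on the register that is on in position $l$, and turn it off.

*Add $\eta=\pm1$ to a counter.* For each $l$ there is an idle node $h_l$, and the routine starts at $h_0$. At $h_l$, branch on the current digit $v$, turn its register off, and turn on the register of $(v+\eta)\bmod k$. Continue to $h_{l+1}$ if there is a carry, and exit otherwise. The branch that would carry out of the last digit is omitted.

On every path to $h_l$ the counter has changed by $-\eta(k^l-1)$. The change accumulated at any node is therefore determined by that node, and at the exit it is $\eta$.

*Reset $I$ from $n+1$ to 0.* This is a fixed sequence of at most $2d$ assignments.

The program consists of four *passes*, one for each $(\varepsilon,s)$, and each begins with an idle node. Pass $(\varepsilon,s)$ will always be entered in the following situation:

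> $I=i\le n$, where $i$ has parity $\varepsilon$ and $\sigma_i=s$. All pairs are matched, $D=0$, and all switches and address registers are off.

Write $\Delta=\Delta_\varepsilon$ and $\Delta'=\Delta_{1-\varepsilon}$, and omit the subscripts of the switches. The pass is as follows.

1. Load bank $\varepsilon$ with sign $s$. Add 1 to $I$. Load bank $1-\varepsilon$ with sign $s$.
2. Set $\mathit{read}:=1$. Leave on the guard $s\Delta\ge1$, with $s'=-s$, or on the guard $s\Delta'\ge1$, with $s'=s$.
3. Set $\mathit{read}:=0$ and leave on the guard $s(\Delta+\Delta')\le0$. Clear bank $1-\varepsilon$.
4. Set $\mathit{lift}:=1$ and leave on the guard $s\Delta\ge1$.
5. Set $\mathit{test}:=1$. Leave on the guard $-sD\ge1$ ("changed") or on the guard $s(\Delta-D)\le0$ ("unchanged").
6. Clear bank $\varepsilon$. Set $\mathit{test}:=0$, and then $\mathit{lift}:=0$.
7. In the case "changed", add $-s$ to $Y$, and set $f:=1$ if $f=0$.
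8. If $I\le n$, go to pass $(1-\varepsilon,s')$. If $I+f\ge n+2$, set $f:=0$, reset $I$, and go to pass $(0,-1)$. Otherwise halt.

The outcomes of steps 2 and 5 are remembered by duplicating the rest of the pass. The whole program has $O(dk)$ nodes and edges.

Execution starts in pass $(0,-1)$ with $u=x$, $I=0$ and $Y=\sum_j x_j$. The flag, the switches and the address registers are off. By (F1), all data units then have negative gain.

### The simulation

We check that a pass is orderly and performs the update of $x_i$. Pairs not mentioned below are matched and have $|a_j|<d$, so (F1) holds them fixed. During steps 1–4, a pair will be unmatched only when $a_j=\sigma_jd$. Thus (F2) gives every $x_j$ negative gain throughout these steps.

*Step 1.* By (F3) no witness moves. At the end $a_i=a_{i+1}=sd$.

*Step 2.* Now $\beta_i=4Ws$, so $g_i=-s\ell_i$. By (3), this is positive if $\sigma_{i+1}=-s$ and negative otherwise. Also $\beta_{i+1}=8Ws$. If $\sigma_{i+1}=s$, then $g_{i+1}=4W-s\ell_{i+1}\ge W$, and otherwise $g_{i+1}<0$ by (F1).

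Hence exactly one of $u_i,u_{i+1}$ flips, and this does not alter the gain of the other. Neither guard holds before the flip, and exactly one holds after it. In both cases $s'=\sigma_{i+1}$.

*Step 3.* All $\beta_j$ return to 0. The displaced witness has gain $4W+\sigma_j\ell_j\ge W$ and flips back, which makes the guard true. By (F3), no other witness moves during this step.

*Step 4.* Now $\beta_i=8Ws$ and $g_i=4W-s\ell_i\ge W$. So $u_i$ flips, giving $\Delta=s$, and the guard becomes true.

*Step 5.* Pair $i$ is unmatched, $a_i=\sigma_id$, and $\beta_i=4Ws+2Ws'$. Since $\ell_i=\varphi_i+2Ws'$, the gain of $u_i$ is

$$-g_i=s\varphi_i.$$

Flipping $x_i$ would change $D$ from 0 to $-s$, so $\Gamma_i=-C+(C-Q)=-Q$. By (5), the gain of $x_i$ is

$$-Ks\varphi_i-Q+\rho_i.$$

This has the sign of $-s\varphi_i$, because $K>Q+17W$. Thus $x_i$ flips if its update in $N$ would change it, and $u_i$ flips if it would not.

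Either way the pair is matched again, and the unit that flipped has negative gain. So does the other unit, by (F1): if $u_i$ flipped then $a_i=\sigma_id$, and if $x_i$ flipped then $a_i=-\sigma_id$.

The pair $(s\Delta,-sD)$ equals $(1,0)$ before the flip, $(0,1)$ after a flip of $x_i$, and $(0,0)$ after a flip of $u_i$. So no guard holds before the flip, and just the correct one holds after it.

*Steps 6–8.* The first assignment makes $|a_j|<d$ for all $j$. By (F1), all data units keep negative gain to the end of the pass. Step 7 restores $D=0$. If there is a next pass, its entry conditions hold, since $s'=\sigma_{i+1}$ and $\sigma_0=-1$.

All other branches have mutually exclusive guards, and every assignment changes its register. To complete the proof that the execution is orderly, we must show that the gain of each assignment depends only on its node. We list these gains and take them as the yields.

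- Address registers change only while all pairs are matched. They yield 0.
- An assignment to $I$ yields $11W$ times the change in $I$. Every path through the increment yields $11W$ in total, and the reset yields $-Q$.
- Turning $\mathit{read}$ on yields 0, as does turning $\mathit{lift}$ on or off.
- Turning $\mathit{read}$ off and turning $\mathit{test}$ on yield $-4W$ and $-6W$ if $s'=-s$. They yield $-8W$ and $-2W$ if $s'=s$. The sum is always $-10W$.
- Turning $\mathit{test}$ off yields $-(C-Q)$ in the case "changed", and 0 otherwise.
- The addition to $Y$ starts with $D=-s$ and all switches off. The value of $D$ at each of its nodes is therefore determined, and the yield is the change in $-CD^2$. Every path through it yields $C$ in total.
- Setting the flag yields $-Q$, and clearing it yields $Q$.

Now take any path in the program graph from the entry of one pass to the entry of the next. The increment of $I$ and steps 2–5 yield $11W-10W=W$. A change adds $-(C-Q)+C=Q$, less at most $Q$ for the flag. A restart adds $Q-Q=0$. The total is therefore at least $W$. Each pass is acyclic, so every directed cycle is a concatenation of such paths. Hence Lemma 1 applies.

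We can now state the main result.

**Theorem 1** *Let $N$ be a network of $n$ units with no self-connections, with a cyclic sequential update order, and with integer weights and thresholds of absolute value at most $w$. Let $d$ be an integer with $1\le d\le\lceil\log_2(n+2)\rceil$. Then there is a network $N'$ of*

$$2n+O(d\,n^{1/d})$$

*units, with no self-connections and with integer weights and thresholds polynomial in $n$ and $w$, which is symmetric if $N$ is. For every initial configuration $x$ of $N$, it has the following properties when started from two copies of $x$ and a pattern depending only on the number of ones in $x$.*

1. *$N'$ is self-sequencing, so its update order is immaterial.*
2. *The first copy of $x$ undergoes exactly the changes made by $N$, in the same order.*
3. *$N'$ converges if and only if $N$ does. If $N$ makes its last change at update step $T$, with $T=0$ if it makes none, then $N'$ is stable after $O(d(n+T))$ flips.*

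*Proof.* Let $N'$ be the network given by Lemma 1. It has $2(n+2)$ data units and $O(dk)=O(dn^{1/d})$ other units. Since $k^d\le2^d(n+2)\le2(n+2)^2$, all constants of the base network, all guards and all yields are polynomially bounded in $n$ and $w$. The same then holds for the weights and thresholds of $N'$.

The passes with $i=0,1,\dots,n$ perform one round of updates of $N$. The program starts another round exactly when this round contained a change, and a round without a change occurs exactly when $N$ is stable. Together with Lemma 1, this gives properties 1 and 2 and the first part of 3.

Finally, the program performs $\lceil T/n\rceil+1$ rounds. Each has $n+1$ passes of $O(d)$ visits, and each visit costs at most seven flips. ∎

For $d=2$ we obtain $2n+O(\sqrt n)$ units and $O(n+T)$ flips. If $N$ makes $t\ge1$ changes, then $T\le nt$, so the number of flips is $O(nt)$. For the largest $d$ we obtain $2n+O(\log n)$ units and $O((n+T)\log n)$ flips.

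### Networks with parallel updates

The doubling construction of [2, 14] turns a network of $n$ units with parallel updates into a bipartite network of $2n$ units with cyclic updates. One round of the new network performs two parallel steps. The construction preserves symmetry and leaves no self-connections. By Theorem 1, every parallel network therefore has an asynchronous simulator of the same type with $4n+O(\sqrt n)$ units, again with no time bound.

## 5 Lower Bounds

An asynchronous network cannot find out by waiting that a unit is not going to flip. Both outcomes of a comparison must therefore be awaited at the same time. We now turn this observation into lower bounds. They use only the first change of the simulated network. They allow the simulator to be asymmetric, and to have self-connections and real weights.

### Affine schemes

Describe a symmetric network of $n$ units without self-connections by the vector $p$ of its weights $w_{ij}$, $i<j$, and its thresholds. Its update order is $1,\dots,n$. An *affine scheme of size $m$* for the weight bound $w$ consists of:

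- a network $N'(p)$ of $m$ units, whose weights and thresholds are affine functions of $p$;
- an encoding $E:\{0,1\}^n\to\{0,1\}^m$ and a partial decoding map in the other direction, both independent of $p$.

We require the following for each integer $p$ with entries in $[-w,w]$, and each $x$ that is not stable under $p$. Every maximal run of $N'(p)$ from $E(x)$ reaches a configuration that decodes to something other than $x$, and the first such configuration decodes to the result of the first change of the original network.

The construction of Theorem 1 is an affine scheme, because its program and all its constants can be fixed in terms of $n$, $w$ and $d$.

**Theorem 2** *For every sufficiently large $n$ there is a $w_0$ such that every affine scheme for a weight bound $w\ge w_0$ has size greater than $2n-\log_2n-6$.*

*Proof.* Otherwise, schemes of some fixed size $m\le2n-\log_2n-6$ exist for arbitrarily large $w$.

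Rescale $p$ by $1/w$, so that it ranges over a grid in the cube with sides $[-1,1]$. For each unit $v$ and configuration $z$ of $N'$, the field of $v$ at $z$ is an affine function of $p$. Scale it to have norm 1 unless it is zero. Pass to a subsequence of the $w$ along which these finitely many functions converge, and call the limits $g_{v,z}$.

For fixed $v$, the fields lie in the span of $m$ weights and one threshold. Rank cannot increase in the limit, so the space $F_v$ spanned by the $g_{v,z}$ has dimension at most $m+1$.

Let $\lambda_{i,x}(p)=\sum_jw_{ij}x_j-\theta_i$. For $i<n$, let $X_i$ be the set of configurations with $x_i=x_n=0$.

*Claim: for $i<n$ and $x\in X_i$, the function $\lambda_{i,x}$ belongs to $F_v$ for at least two units $v$.*

Let $O$ be the set of interior points of the cube at which $\lambda_{n,x}>0$, and $(2x_j-1)\lambda_{j,x}>0$ for all $j\ne i,n$. For $p\in O$, the first change from $x$ occurs at unit $i$ if $\lambda_{i,x}(p)\ge0$, and at unit $n$ otherwise.

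The open set $O$ meets the hyperplane $\lambda_{i,x}=0$, as one sees by taking all weights zero and suitable thresholds. Choose a point $p^*$ in this intersection at which no $g_{v,z}$ vanishes, except those that are multiples of $\lambda_{i,x}$. For large $w$, choose grid points $p^+,p^-\in O$, tending to $p^*$, with $\lambda_{i,x}(p^+)\ge0>\lambda_{i,x}(p^-)$.

Start from $E(x)$, and keep flipping units that are enabled for both $p^+$ and $p^-$. This common run never reaches a configuration that decodes to something other than $x$, since the two networks require different results. It is therefore not a maximal run of either network. So it ends in a configuration $z$ where each network has an enabled unit, but no unit is enabled in both.

This gives two distinct units whose fields at $z$ are nonnegative at one of $p^\pm$ and negative at the other. Along a further subsequence, $z$ and these two units are fixed. Their limits $g_{v,z}$ are nonzero and vanish at $p^*$, so they are nonzero multiples of $\lambda_{i,x}$. This proves the claim.

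Put $r=n-1$. Let $\mu(v,i)$ be the fraction of $x\in X_i$ with $\lambda_{i,x}\in F_v$. The claim gives

$$\sum_v\sum_{i<n}\mu(v,i)\ge2r. \tag{6}$$

Now fix $v$. The functions $\lambda_{i,x}$ with $x\in X_i$ lie in the $r$-dimensional space $R_i$ spanned by the coordinates $\theta_i$ and $w_{ij}$, $j\ne i,n$. They are the vertices of an $(r-1)$-dimensional cube in an affine hyperplane of $R_i$ that misses the origin. An affine space of dimension $e$ contains at most $2^e$ vertices of a cube. So if $F_v\cap R_i$ has codimension $c$ in $R_i$, then $\mu(v,i)\le2^{-c}$.

List these codimensions in increasing order as $c_1\le c_2\le\cdots$. Any two of the spaces $R_i$ share exactly one coordinate, so

$$m+1\ge2r-c_1-c_2-1,\qquad m+1\ge3r-c_1-c_2-c_3-3.$$

Since $m+1\le2r-\log_2n-3$, we get $c_1+c_2\ge\log_2n+2$ and $c_3\ge r/3$. Using $2^{-c_1}+2^{-c_2}\le1+2^{-c_1-c_2}$, we obtain for large $n$

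$$\sum_{i<n}\mu(v,i)\le1+\frac1{4n}+n2^{-r/3}\le1+\frac1{2n}.$$

The sum over all $v$ is then less than $m+1<2r$, contradicting (6). ∎

### Arbitrary dependence on the weights

A *direct scheme with $h$ hidden units* assigns, in any manner, a network $N'$ of $n+h$ units to each symmetric network $N$ of $n$ units without self-connections. The network $N'$ starts from $(x,y(x))$, where the map $y$ is independent of $N$. If $x$ is not stable in $N$, every maximal run must flip one of the first $n$ units, and the first such flip must be the first change of $N$. Theorem 1 gives a direct scheme with $h=n+O(\log n)$.

**Theorem 3** *For all sufficiently large $n$, every direct scheme has $h>0.23\,n$.*

*Proof.* We use the fact that there are $2^{(1+o(1))a^2}$ threshold functions of $a$ Boolean variables [15].

Let $N$ have $a=\lfloor n/2\rfloor$ input units, $c=\lceil\log_2n\rceil$ index units, one sentinel, and $b=n-a-c-1$ testers. The testers come first in the update order, followed by the sentinel, and all of these start in state 0. The sentinel is isolated and has threshold 0.

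Choose arbitrary threshold functions $f_1,\dots,f_b$ of the input units. Let tester $i$ turn on exactly when the index units encode $i$ and $f_i=1$. This is a threshold condition, and we make $N$ symmetric by mirroring its weights. With index $i$, the first change of $N$ occurs at the sentinel if and only if $f_i=0$.

In $N'$, repeatedly flip the least enabled hidden unit, until the sentinel is enabled or no hidden unit is. This process is finite, since every maximal run must flip one of the first $n$ units. At its end, the sentinel is enabled if and only if the first change of $N$ occurs there.

Thus $f_1,\dots,f_b$ are determined by the update functions of the hidden units and the sentinel, with the testers and the sentinel fixed at 0. These are $h+1$ threshold functions of $a+c+h$ variables. Counting gives

$$(h+1)(a+c+h)^2\ge(1-o(1))\,ba^2=\big(\tfrac18-o(1)\big)n^3.$$

For large $n$ this fails if $h\le0.23n$, because $0.23\cdot0.73^2<\tfrac18$. ∎

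## 6 Conclusion

A cyclically updated network without self-connections can be made fully asynchronous with $2n+o(n)$ units. The simulation preserves symmetry, polynomial weight bounds and convergence. It preserves the convergence time up to a constant factor and one extra round. For affine schemes and large weights, the optimal size is $2n\pm O(\log n)$.

Three questions remain. For direct schemes with arbitrary dependence on the weights, the best leading constant lies between $1.23$ and $2$. Both of our lower bounds use large weights, and they do not exclude smaller simulators when the weights are polynomially bounded. Finally, we do not know whether $2n+O(\log n)$ units and constant slowdown can be achieved together.
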